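# Distance from Criticality in Chaotic Recurrent Neural Networks: Sharp Mean-Field Bounds for Centered Sigmoidal Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance spectrum of a random rate network is governed by an effective connection strength $g_{\rm eff}$. Shen and Hu observed that it stays near its critical value 1 in the chaotic regime of a homogeneous tanh network. We ask how far below 1 it can be pushed by redesigning the neurons and the connectivity.

We study stationary solutions of the dynamical mean-field equations, with finitely many cell types, an arbitrary matrix of connection variances, and no time-varying input. Suppose the neurons are sigmoidal, share a time constant, and have static offsets distributed symmetrically and unimodally about the inflection point. We prove that $g_{\rm eff}\ge\sqrt3/2$, and that this constant is optimal. If also the connectivity is irreducible and the autocorrelations are nonnegative, then no cell type's firing-rate autocorrelation decays faster than $e^{-|\tau|/2}$ at any lag. This too is optimal. Without offsets the bound on $g_{\rm eff}$ rises to $0.9316$, within $0.5\%$ of the best possible value.

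With arbitrary linear synaptic and cellular filters, the bounds $0.795$ (with offsets) and $0.887$ (without) hold at any frequency where the current power spectra of all cell types peak. Without offsets, and under the covariance matrix ansatz, the relative dimension of activity at such a frequency is below $0.046$.

## 1 Introduction

The eigenvalues of the covariance matrix describe the geometry of neural population activity. In a linear random network, their distribution at each frequency is set, up to scale, by the connection strength (Hu and Sompolinsky, 2022). Fits to recordings often place this strength close to the instability at 1 (Morales et al., 2023), which in a linear model requires tuning.

Shen and Hu (2025) offered another explanation. They proposed that a nonlinear network has the firing-rate covariance of a linear network with strength $g_{\rm eff}=g\langle\phi'\rangle$. This ansatz has since been derived by cavity and diagrammatic methods (Clark, 2026; Wakhloo, 2026). Solving the mean-field theory for $\phi=\tanh$, they found that $g_{\rm eff}$ remains close to 1 throughout chaos. Its limit as $g\to\infty$ is $1/\sqrt{\pi-2}\approx0.936$ (Crisanti and Sompolinsky, 2018; Clark et al., 2023). The same quantity sets the correlation time (Schuecker et al., 2018), and Mato et al. (2026) have analyzed it for a family of sublinear activation functions under colored noise.

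These results concern particular models. To the best of our knowledge, the only general inequality in this literature is the upper bound $g_{\rm eff}\le1$. An explanation of criticality without tuning needs a *lower* bound, and one that survives changes to the circuit. Could a suitable arrangement of cell types sustain chaos far from criticality?

For one cell type, the mean-field equation has a conserved energy that determines $g_{\rm eff}$ (Sompolinsky et al., 1988). For several cell types it is a non-symmetric nonlinear system with no such energy in general. It has mainly been studied near the onset of chaos, or numerically (Aljadeff et al., 2015; Kadmon and Sompolinsky, 2015).

Here we bound all stationary solutions of this system at once. The main step replaces energy conservation by a comparison with an exponential barrier. For centered sigmoidal neurons with a common time constant, the barrier coincides with the exact solution for step neurons with widely spread thresholds. The resulting bound $g_{\rm eff}\ge\sqrt3/2$ is therefore sharp.

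Section 2 defines the model and the class of neurons. Section 3 gives the bounds on $g_{\rm eff}$, and Section 4 gives a bound on the whole autocorrelation function. Section 5 treats general filters, dimension, noise, and non-monotone neurons. All statements concern the mean-field equations, and only Corollary 4 uses the covariance matrix ansatz. Proofs are in the Appendix.

## 2 Neural network model

The network has $P$ cell types, with $N_a=\alpha_aN$ neurons of type $a$ and $\alpha_a>0$. Neuron $i$ of type $a$ obeys

$$\frac{dx_i}{dt}=-x_i+\sum_{b=1}^P\sum_{j\in b}J_{ij}\phi_b(x_j)+\theta_i .\tag{2.1}$$

The weights are independent, with $J_{ij}\sim\mathcal N(0,G_{ab}/N_b)$, and $G$ is any nonnegative matrix. The static inputs $\theta_i$ are independent, with a law that depends on the type. Each $\phi_a$ is Lipschitz, nondecreasing and nonconstant.

In the stationary mean-field theory (Kadmon and Sompolinsky, 2015), a typical current of type $a$ is $\bar x_a+\sqrt{c_a}X_a(t)$. The *offset* $\bar x_a$ is constant in time. The process $X_a$ is an independent, centered, stationary Gaussian process with unit variance and autocorrelation $\rho_a$. We write $\langle\cdot\rangle$ for the average over $X_a$ at fixed offset, and $\mathbb E$ for the average over all remaining randomness.

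Let $C^x_a=c_a\rho_a$, and let $C^\phi_a$ be the temporal autocovariance of the firing rate, averaged over offsets. The mean-field equations are

$$(1-\partial_\tau^2)C^x_a(\tau)=\sum_bG_{ab}C^\phi_b(\tau),\qquad \bar x_a\overset{d}{=}\theta_a+\mathcal N\Big(0,\sum_bG_{ab}\,\mathbb E\langle\phi_b\rangle^2\Big),\tag{2.2}$$

where $\tau\in\mathbb R$ and the two summands in $\bar x_a$ are independent.

A *stationary state* is a solution with $c_a>0$ and $\rho_a(\tau)\to0$ as $|\tau|\to\infty$ for every $a$. Since the input is static, such a solution describes self-generated chaos. Each $\rho_a$ is even, positive definite and $C^2$, with $\rho_a(0)=1$.

The dynamic gain $\beta_a$ and the effective connection strength are defined by

$$\beta_a^2=\mathbb E\langle\phi_a'\rangle^2,\qquad g_{\rm eff}^2=\operatorname{spr}\big(G_{ab}\beta_b^2\big),\tag{2.3}$$

where spr denotes the spectral radius. This is the variance-profile formula of Aljadeff et al. (2015), applied to the time-averaged couplings $J_{ij}\langle\phi_j'\rangle$. For $P=1$, $G=g^2$ and no offsets, it reduces to $g\langle\phi'\rangle$.

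We call a state **centered sigmoidal** if, for every $a$:

- $\phi_a'$ is even and nonincreasing on $[0,\infty)$;
- the law of $\bar x_a$ is symmetric and unimodal about 0.

This covers tanh, logistic, error-function and clipped linear neurons, with different slopes and amplitudes in different types. By (2.2), the second condition holds when the static inputs are zero or centered Gaussian. The state has **no offsets** if every $\bar x_a=0$, as in the model of Shen and Hu.

## 3 Lower bounds on the effective connection strength

For neurons that are not centered sigmoidal we need one more quantity. Let $B_a(c)$ be the value of $\beta_a^2$ when the variance $c_a$ is replaced by $c$, with the offset law held fixed. Set

$$A=\max_a\ \sup_{c_a\le c\le2c_a}\frac{B_a(c)}{B_a(c_a)} .\tag{3.1}$$

**Theorem 1.** *Consider a stationary state of (2.2), with any $P$ and any $G$.*

*(a) If it is centered sigmoidal, then*

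$$g_{\rm eff}\ge\frac{\sqrt3}{2}.\tag{3.2}$$

*The constant is optimal, already for one tanh population with Gaussian static input.*

*(b) If it is centered sigmoidal and has no offsets, then*

$$g_{\rm eff}\ge\frac{2\sqrt{\pi-1}}{\pi}=0.9316\ldots\tag{3.3}$$

*If also $P=1$, then $g_{\rm eff}\ge1/\sqrt{\pi-2}=0.9359\ldots$, and this constant is optimal.*

*(c) For arbitrary nondecreasing Lipschitz $\phi_a$ and arbitrary offset laws, $g_{\rm eff}\ge\sqrt{5/(9A)}$.*

By part (b), the large-$g$ limit known for tanh is a lower bound for every homogeneous sigmoidal network without offsets. No arrangement of cell types can undercut it by as much as $0.5\%$.

Part (c) shows that monotone neurons can be far from criticality only if their gain rises steeply with the size of the fluctuations. Some dependence on the neurons is unavoidable here. For $\phi(x)=\operatorname{sgn}(x)(|x|-L)_+$ there are stationary states with $g_{\rm eff}\to0$ as $L\to\infty$ (Appendix D).

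### 3.1 The correlation map of a neuron

The Hermite expansion of $\phi_a$ gives

$$C_a^\phi=c_a\beta_a^2f_a(\rho_a),\qquad f_a(s)=s+\sum_{n\ge2}f_{a,n}s^n,\qquad f_{a,n}\ge0 .\tag{3.4}$$

The terms with $n\ge2$ are the contribution of the effective recurrent noise $\zeta$ of Shen and Hu. The first equation in (2.2) becomes

$$\rho_a-\rho_a''=I_a:=\sum_bM_{ab}f_b(\rho_b),\qquad M_{ab}=\frac{G_{ab}\beta_b^2c_b}{c_a}.\tag{3.5}$$

The matrix $M$ is similar to the one in (2.3), so $\operatorname{spr}M=g_{\rm eff}^2$. The neurons enter our bounds only through the following lemma (Appendix A).

**Lemma 1.** *Each $f=f_a$ is nondecreasing and $C^1$ on $[-1,1]$.*

*(a) In a centered sigmoidal state, $\sqrt{1-s}\,f'(s)$ is nonincreasing. Hence, with*

$$F(s)=2\big(1-\sqrt{1-s}\big),$$

*we have $f\le F$ on $[-1,1]$ and $f'/f\le F'/F$ on $(0,1)$.*

*(b) If in addition there are no offsets, each Taylor coefficient of $f$ is at most the corresponding coefficient of $\arcsin$.*

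*(c) In general, $f\le AF_1$ on $[0,1]$, where $F_1(s)=\arcsin s+1-\sqrt{1-s^2}$.*

The arcsine is the classical correlation map of a step neuron (Van Vleck and Middleton, 1966). The function $F$ is its counterpart for step neurons with widely spread thresholds.

### 3.2 Why the bound is close to 1

Let $R$ be the value of the envelope at $s=1$, so $R=2$ for $F$ and $R=\pi/2$ for the arcsine. The nonlinear terms in (3.4) carry at most a fraction $1-1/R$ of the rate variance. Evaluating (3.5) at $\tau=0$ gives only $1-g_{\rm eff}^2\le1-1/R$. Parts (a) and (b) of Theorem 1 improve this to

$$1-g_{\rm eff}^2\le(1-1/R)^2 .\tag{3.6}$$

The square comes from following correlations in time. Put $k=1-1/R$, and suppose the input correlation $I_a$ lies below $Ve^{-k\tau}$. We show that the output correlation $f_a(\rho_a)$ then lies below $Ve^{-k\tau}/(1-k^2)$. A *linear* neuron obeys the same bound. The nonlinearity amplifies correlations mostly at short lags, and there the membrane filter and the constraint $\rho_a\le1$ remove at least as much as it adds.

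This estimate is linear in $V$, so it passes through any matrix $M$. Activity can then sustain itself only if $\operatorname{spr}M\ge1-k^2$ (Appendix B).

## 4 The fastest possible decorrelation

For $P=1$, $f=F$ and $M=3/4$, equation (3.5) has the solution

$$\rho_*(\tau)=2e^{-|\tau|/2}-e^{-|\tau|},\qquad F(\rho_*(\tau))=2e^{-|\tau|/2}.\tag{4.1}$$

This solution is extremal for each cell type and at each lag (Appendix C).

**Theorem 2.** *Consider a centered sigmoidal stationary state with $G$ irreducible and all $\rho_a\ge0$. For every $a$, the function $e^{\tau/2}C^\phi_a(\tau)$ is nondecreasing on $[0,\infty)$. For all $\tau$,*

$$C^\phi_a(\tau)\ge e^{-|\tau|/2}C^\phi_a(0),\qquad \rho_a(\tau)\ge\rho_*(\tau).\tag{4.2}$$

*Both bounds are approached, at every lag, by a sequence of one-population tanh networks.*

Under these hypotheses the rates stay correlated for at least two membrane time constants, however strong the connections and however steep the neurons.

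## 5 Extensions to other network models

### 5.1 Arbitrary synaptic and cellular kinetics

Replace the common filter $1/(1+i\omega)$ by a continuous transfer function $\chi_{ab}(\omega)$ for each pair of cell types. This allows unequal time constants, synaptic filters, delays and linear adaptation; see Muscinelli et al. (2019) for the one-population theory. Equation (3.4) still holds, and now

$$C^x_a(\omega)=\sum_bG_{ab}|\chi_{ab}(\omega)|^2C^\phi_b(\omega),\qquad g_{\rm eff}^2(\omega)=\operatorname{spr}\big(G_{ab}|\chi_{ab}(\omega)|^2\beta_b^2\big).\tag{5.1}$$

The barrier argument is no longer available. Instead we use that the $n$th term of (3.4) is an $n$-fold convolution in frequency, and that convolution flattens peaks. Define

$$r_1=1,\qquad r_n=\frac1\pi\int_{-\infty}^\infty\Big(\frac{\sin t}{t}\Big)^ndt\quad(n\ge2).$$

Let $\Lambda=\sum_n b_nr_n$ and $\Lambda_0=\sum_n a_nr_n$, where $b_n$ and $a_n$ are the Taylor coefficients of $F$ and $\arcsin$.

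**Theorem 3.** *Consider a centered sigmoidal stationary state of (5.1) with integrable $\rho_a$. Suppose all the spectra $C^x_a(\omega)$ attain their maxima at one frequency $\omega_0$. Then*

$$g_{\rm eff}(\omega_0)\ge\Lambda^{-1/2}>0.795 .$$

*If there are no offsets, then $g_{\rm eff}(\omega_0)\ge\Lambda_0^{-1/2}>0.887$.*

A common peak always exists when $P=1$, including for resonant neurons. For any $P$, the frequency $\omega_0=0$ is a common peak whenever the autocorrelations are nonnegative. The proof (Appendix E) rests on an inequality of Rogozin (1987).

### 5.2 Dimension of activity

Without offsets, the covariance matrix ansatz for this network reads

$$\mathbf C^\phi(\omega)=(\mathbf I-\mathbf W)^{-1}\mathbf C^\zeta(\omega)(\mathbf I-\mathbf W)^{-\dagger},\qquad W_{ij}=\beta_a\chi_{ab}(\omega)J_{ij}.\tag{5.2}$$

Here $\mathbf C^\zeta$ is diagonal, with entries $C_a^\phi-\beta_a^2C^x_a$. We define the eigenvalue moments $\varphi_n$ by expanding $N^{-1}\mathbb E\operatorname{Tr}(\mathbf C^\phi)^n$ in powers of $\mathbf W$ and letting $N\to\infty$ in each term. The relative dimension is $D^\phi=\varphi_1^2/\varphi_2$.

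**Corollary 4.** *Under the hypotheses of Theorem 3, with no offsets and $g_{\rm eff}(\omega_0)<1$, the matrix (5.2) satisfies*

$$D^\phi(\omega_0)\le(1-1/\Lambda_0)^2<0.046 .$$

### 5.3 White-noise input

We return to the model of Shen and Hu: one population, a first-order membrane, no offsets, and white noise of strength $\sigma$. We allow any odd sigmoidal $\phi$. Its phase diagram is given by

$$1-\frac{\sigma^4}{4c^2}=2g_{\rm eff}^2\int_0^1f(s)\,ds,\qquad\text{with chaos when }\ g^2\langle\phi^2\rangle>c\tag{5.3}$$

(Schuecker et al., 2018, Eqs. 11 and 20, where our $\sigma^2$ is written $2\sigma^2$).

**Proposition 5.** *Throughout the chaotic region of (5.3), $g_{\rm eff}>\sqrt{2/\pi}=0.7978\ldots$ For $\phi=\tanh$ this is the exact infimum, and $g_{\rm eff}$ decreases strictly with $\sigma>0$ at fixed $g$.*

Strong noise can therefore take a chaotic tanh network well below the plateau at $0.936$. The monotonicity in $\sigma$ is used in the inference method of Shen and Hu, who left one step of its proof open.

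### 5.4 Non-monotone firing-rate functions

Without monotonicity, the distance from criticality is still limited by the strength of the chaos. For one population, the mean-field Lyapunov exponent is $\lambda=-1+\sqrt{1-E_0}$, where $E_0$ is the bottom of the spectrum of $-\partial_\tau^2+1-g_{\rm eff}^2f'(\rho)$ (Sompolinsky et al., 1988).

**Proposition 6.** *Consider a stationary state of (2.2) with $P=1$ and no offsets. Let $\phi$ be any odd Lipschitz function with $\langle\phi'\rangle\ne0$. Then $1-g_{\rm eff}^2\le\lambda(\lambda+2)/3$.*

Both propositions are proved in Appendix F.

## 6 Discussion

For centered sigmoidal neurons, near-criticality is a consequence of self-sustained activity, whatever the arrangement of cell types. The lower bounds on $g_{\rm eff}$ are as follows.

| | One type | Any $G$, common time constant | Any $G$ and filters, at a common peak |
|---|---|---|---|
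| No offsets | $0.9359$ (optimal) | $0.9316$ | $0.887$ |
| Symmetric unimodal offsets | $0.8660$ (optimal) | $0.8660$ (optimal) | $0.795$ |

This affects the interpretation of data in two ways. A near-critical $g_{\rm eff}$ is weak evidence of tuning, because networks in this class cannot avoid it. A value below the relevant bound excludes the whole class at once. It points instead to a feature outside the hypotheses, such as fluctuating input or neurons held far from the center of their response range.

We have not proved that a finite network converges to a stationary state, or that such states exist and are stable for every $G$. The bounds apply to whichever stationary states there are. Without offsets, the optimal constant over all $G$ lies between $0.9316$ and $0.9360$. We expect it to equal $1/\sqrt{\pi-2}$, but have not proved this. We do not claim that the constants in Theorem 1(c), Theorem 3 or Corollary 4 are optimal. Partially symmetric connections make the currents non-Gaussian and would require a different argument.

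# Appendix

## A Proof of Lemma 1

We drop the index $a$. For independent standard Gaussians $Z_1,Z_2$, define

$$K(u,v)=\mathbb E\big[\phi'(\bar x+\sqrt uZ_1+\sqrt vZ_2)\,\phi'(\bar x+\sqrt uZ_1-\sqrt vZ_2)\big].$$

Differentiating the Hermite series (Price's theorem) gives

$$\beta^2f'(s)=K\Big(\frac{c(1+s)}2,\frac{c(1-s)}2\Big).\tag{A.1}$$

Since $\phi'$ is bounded and nonnegative, $\sum_n nf_n<\infty$ and $f'\ge0$. Also $K(u,u)=B(2u)$, because $Z_1+Z_2$ and $Z_1-Z_2$ are independent.

We can write $\sqrt v\,K(u,v)=\int\Gamma_u(z)e^{-z^2/2v}dz$, with $\Gamma_u\ge0$ independent of $v$. Therefore

$$\sqrt v\,K(u,v)\ \text{ is nondecreasing in }v.\tag{A.2}$$

This is an elementary case of the time monotonicity of Li and Yau (1986) for positive solutions of the heat equation.

**Part (c).** For $s\in[0,1)$ the arguments in (A.1) satisfy $v\le u$. By (A.2),

$$\beta^2f'(s)\le\sqrt{\frac{1+s}{1-s}}\;B\big(c(1+s)\big)\le A\beta^2F_1'(s).$$

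Integrating gives the claim.

**Part (a).** We first show that $K$ is nonincreasing in $u$. The function $\phi'$ is a positive mixture of indicators of intervals $[-L,L]$, with $L=\infty$ allowed. It therefore suffices to consider $\mathbb E\,\ell(\bar x+\sqrt uZ_1)$, where

$$\ell(p)=\mathbb P\big(|p+\sqrt vZ_2|\le L,\ |p-\sqrt vZ_2|\le L'\big).$$

The function $\ell$ is even. It is log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973). So it is itself a mixture of indicators of symmetric intervals.

For symmetric unimodal $\bar x$, the probability that $\bar x+p$ lies in a given symmetric interval is nonincreasing in $|p|$. Taking $p=\sqrt uZ_1$ proves the monotonicity in $u$.

As $s$ increases in (A.1), $u$ increases and $v$ decreases. With (A.2), this shows that $f'/F'=\sqrt{1-s}\,f'$ is nonincreasing. It equals 1 at $s=0$, so integrating from 0 in either direction gives $f\le F$. For $s\in(0,1)$,

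$$f(s)=\int_0^s\frac{f'}{F'}\,F'\ \ge\ \frac{f'(s)}{F'(s)}F(s),$$

which is the last claim.

**Part (b).** The even coefficients vanish by symmetry. Let $Z$ be standard Gaussian with density $\gamma$, and put $\psi(z)=\phi'(\sqrt c\,z)$. Then

$$f_{2j+1}=\frac1{(2j+1)!}\left(\frac{\mathbb E[\psi(Z)\,\mathrm{He}_{2j}(Z)]}{\mathbb E\,\psi(Z)}\right)^2 .$$

Laguerre polynomials satisfy $|L_n^{(\alpha)}(x)|\le L_n^{(\alpha)}(0)e^{x/2}$ for $\alpha,x\ge0$ (DLMF, 18.14.8). For $j\ge1$, the polynomial $\mathrm{He}_{2j-1}(z)$ is a multiple of $zL_{j-1}^{(1/2)}(z^2/2)$. Hence $|\mathrm{He}_{2j-1}(z)|\le(2j-1)!!\,|z|e^{z^2/4}$, and

$$\Big|\int_{-L}^L\mathrm{He}_{2j}\,\gamma\Big|=2|\mathrm{He}_{2j-1}(L)|\gamma(L)\le(2j-1)!!\,\frac{2Le^{-L^2/4}}{\sqrt{2\pi}}\le(2j-1)!!\int_{-L}^L\gamma .$$

The last step uses Jensen's inequality, $\int_0^Le^{-z^2/2}dz\ge Le^{-L^2/6}$. Mixing over $L$ gives $f_{2j+1}\le((2j-1)!!)^2/(2j+1)!$, which is the coefficient of $\arcsin$. ∎

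## B Proof of the bounds in Theorem 1

### B.1 The barrier argument

For $0<k<1$, let

$$U_k(y)=\frac{y-ky^{1/k}}{1-k}.$$

This function increases from 0 to 1 on $[0,1]$.

**Lemma 2.** *Suppose $A\ge1$ and $f_a(U_k(y))\le Ay/(1-k)$ for all $a$ and all $y\in[0,1]$. Then the stationary state has $\operatorname{spr}M\ge(1-k^2)/A$.*

*Proof.* Assume instead that $\operatorname{spr}M<(1-k^2)/A$.

*Step 1: exponential decay.* Choose $m$ with $\operatorname{spr}M<m<1-k^2$. The vector $v=(m-M)^{-1}\mathbf 1$ is positive and satisfies $Mv\le mv$.

We have $f_b'(0)=1$, $f_b\le0$ on $[-1,0]$, and $\rho_b\to0$. So there is $\tau_0$ such that, for every $b$,

$$f_b(\rho_b)\le\frac{1-k^2}{m}\max(\rho_b,0)\qquad\text{on }[\tau_0,\infty).$$

Choose $C>0$ so that each $z_a=\rho_a/v_a-Ce^{-k\tau}$ is nonpositive at $\tau_0$. Suppose $\delta=\max_a\sup_{\tau\ge\tau_0}z_a$ is positive. Since $z_a\to0$, it is attained at an interior point, where $z_a''\le0$. At that point (3.5) gives

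$$\delta\le z_a-z_a''\le(1-k^2)(Ce^{-k\tau}+\delta)-(1-k^2)Ce^{-k\tau}=(1-k^2)\delta,$$

which is impossible. Thus $\rho_a\le Cv_ae^{-k\tau}$ on $[\tau_0,\infty)$, and

$$V_a:=\sup_{\tau\ge0}e^{k\tau}I_a(\tau)<\infty .$$

*Step 2: from input to output.* Since $\rho_a$ is bounded, $\rho_a=\frac12e^{-|\cdot|}*I_a$. At $\tau=0$ this reads

$$1=\int_0^\infty e^{-\tau}I_a(\tau)\,d\tau\le\frac{V_a}{1+k}.$$

So $V_a=(1+k)e^{kt_a}$ for some $t_a\ge0$. Put $y=e^{-k(\tau-t_a)}$.

On $[t_a,\infty)$, the function

$$U(\tau)=U_k(y)=\frac{e^{-k(\tau-t_a)}-ke^{-(\tau-t_a)}}{1-k}$$

satisfies $U-U''=V_ae^{-k\tau}\ge I_a$. Moreover $U(t_a)=1\ge\rho_a(t_a)$, and both functions vanish at infinity. The maximum principle gives $\rho_a\le U$. Hence $f_a(\rho_a)\le Ay/(1-k)$ on $[t_a,\infty)$.

On $[0,t_a]$ the same inequality holds, because $y\ge1$ and $f_a(\rho_a)\le f_a(1)\le A/(1-k)$. Therefore

$$f_a(\rho_a(\tau))\le\frac{A}{1-k^2}\,V_ae^{-k\tau}\qquad\text{for all }\tau\ge0 .$$

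*Step 3: closing the loop.* Substituting this into the definition of $I_a$ gives $V\le\frac{A}{1-k^2}MV$ entrywise, with $V>0$. The nonnegative matrix on the right has spectral radius below 1, so iterating gives $V\le0$. This is a contradiction. ∎

Step 2 is a comparison with a translated barrier, in the spirit of the sliding method (Berestycki and Nirenberg, 1991).

### B.2 The three envelopes

Let $\Psi$ be one of $F$, $\arcsin$ and $F_1$. By Lemmas 1 and 2, it suffices to find $k$ such that $\Psi(U_k(y))\le Ry$ on $[0,1]$, where $R=1/(1-k)$. Lemma 2 is applied with $A=1$ in parts (a) and (b), and with (3.1) in part (c).

Put $h=Ry$, so that $U_k(y)=h-(R-1)(h/R)^{1/k}$. The required inequality is automatic if $h\ge\Psi(1)$. Otherwise it is equivalent to

$$\Delta(h):=h-\Psi^{-1}(h)\le(R-1)(h/R)^{1/k}.\tag{B.1}$$

**Part (a).** For $\Psi=F$ we have $\Delta=h^2/4$. With $k=1/2$, (B.1) is an equality. Hence $g_{\rm eff}^2\ge3/4$.

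**Part (b).** For $\Psi=\arcsin$, take $k=1-2/\pi$, so $R=\pi/2$ and $\Delta=h-\sin h$. Then (B.1) is a refinement of Jordan's inequality of a known type, which we verify directly. The ratio

$$\frac{\Delta(h)}{h\Delta'(h)}=\int_0^1\frac{\sin^2(th/2)}{\sin^2(h/2)}\,dt$$

increases with $h$, because $x\cot x$ decreases. It equals $k$ at $h=\pi/2$. So $\Delta/h^{1/k}$ is nondecreasing on $(0,\pi/2]$, and (B.1) follows from the equality at $h=\pi/2$. Hence $g_{\rm eff}^2\ge1-k^2=4(\pi-1)/\pi^2$.

For $P=1$, multiply (3.5) by $\rho'$ and integrate from infinity. This gives the energy identity of Sompolinsky et al. (1988), and then its value at $\tau=0$:

$$\rho'^2=\rho^2-2g_{\rm eff}^2\int_0^\rho f,\qquad g_{\rm eff}^{-2}=2\int_0^1f .\tag{B.2}$$

Since $2\int_0^1\arcsin=\pi-2$, the one-population bound follows.

**Part (c).** For $\Psi=F_1$, take $k=2/3$, so $R=3$. Write $F_1^{-1}(h)=\sin\vartheta$ with $\vartheta\in[0,\pi/2]$. Then $h=\vartheta+1-\cos\vartheta$, and

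$$\Delta'(h)=\frac{1+\sin\vartheta-\cos\vartheta}{1+\sin\vartheta},\qquad\Delta''(h)=\frac1{(1+\sin\vartheta)^2}.$$

As $\vartheta\ge\sin\vartheta$, we get $h\Delta''/\Delta'\ge1/(1+\sin\vartheta)\ge1/2$. So $\Delta'/h^{1/2}$ is nondecreasing, and therefore so is $\Delta/h^{3/2}$. At the endpoint $h=1+\pi/2$, the latter equals $0.381\ldots$, which is less than $2/3^{3/2}=0.384\ldots$ This proves (B.1), and $g_{\rm eff}^2\ge5/(9A)$. ∎

The optimality statements are proved in Appendix D.

## C Proof of the bounds in Theorem 2

We have $\rho_a=\frac12e^{-|\cdot|}*I_a$ with $I_a\ge0$. It follows that $\rho_a>0$ and $|\rho_a'|\le\rho_a$. Since $\rho_a$ is positive definite and decays, $\rho_a(\tau)<1$ for $\tau\neq0$ and $\rho_a''(0)<0$.

For $\tau>0$, define

$$H_a=\tfrac12F(\rho_a)=1-\sqrt{1-\rho_a},\qquad \eta_a=-\frac{H_a'}{H_a}=\frac{2-H_a}{2(1-H_a)}\cdot\frac{-\rho_a'}{\rho_a}.\tag{C.1}$$

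Then $\eta_a(0^+)=\sqrt{-\rho_a''(0)/2}$ and $\limsup_{\tau\to\infty}\eta_a\le1$. So $k=\max_a\sup_{\tau>0}\eta_a$ is finite and positive.

By Lemma 1(a), $-(\log f_a(\rho_a))'\le\max(\eta_a,0)\le k$. Thus $e^{k\tau}C_a^\phi$, $e^{k\tau}I_a$ and $e^{k\tau}H_a$ are all nondecreasing. Since $\rho_a=2H_a-H_a^2$, the bounds of the theorem follow if $k\le1/2$. Suppose that $k>1/2$.

*Step 1: the supremum is not reached at a finite lag.* For $\tau\ge0$,

$$\rho_a(\tau)+\rho_a'(\tau)=\int_0^\infty e^{-t}I_a(\tau+t)\,dt\ge\frac{I_a(\tau)}{1+k}.$$

Using $I_a=\rho_a-\rho_a''$, this becomes

$$\rho_a''+(1+k)\rho_a'+k\rho_a\ge0 .\tag{C.2}$$

At $\tau=0$ it gives $\eta_a(0^+)\le\sqrt{k/2}<k$.

For $\tau>0$, substitute $\rho_a=2H_a-H_a^2$ into (C.2) and divide by $H_a$:

$$2(1-H_a)\eta_a'\le H_a(k-2\eta_a^2)+2(1-H_a)(\eta_a-1)(\eta_a-k).$$

At a point where $\eta_a=k$, the right side is $H_ak(1-2k)<0$. Such a point cannot be a maximum of $\eta_a$. Hence there are a type $a$ and lags $\tau_n\to\infty$ with $\eta_a(\tau_n)\to k$.

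*Step 2: it is not reached at infinity.* From $f_d(\rho_d)\ge\rho_d$ and $|\rho_d'|\le\rho_d$ we obtain, for all types $b$ and $d$,

$$\rho_b(\tau)\ge\frac{M_{bd}}2\int e^{-|t|}\rho_d(\tau+t)\,dt\ge\frac{M_{bd}}2\rho_d(\tau).$$

By irreducibility, all ratios $\rho_b/\rho_d$ are bounded. The functions $\rho_b(\tau_n+\cdot)/\rho_a(\tau_n)$ are therefore locally bounded above and away from zero, with locally bounded first and second derivatives. A subsequence converges in $C^1_{\rm loc}$ to a positive vector function $u$. Since $f_b(s)/s\to1$ as $s\to0$, the limit solves $u-u''=Mu$ on $\mathbb R$.

Let $w=u'+ku$, which solves the same linear system. The prefactor in (C.1) tends to 1, so $w\ge0$ and $w_a(0)=0$. Then $w_a'(0)=0$ as well, and

$$0\le w_a(t)=-\int_0^t\sinh(t-t')\,(Mw)_a(t')\,dt'\le0 .$$

So $w_a\equiv0$, and $w_b\equiv0$ whenever $M_{ab}>0$. By irreducibility, $w\equiv0$.

Thus $u=ve^{-kt}$ with $v>0$ and $Mv=(1-k^2)v$. This gives $\operatorname{spr}M=1-k^2<3/4$, contradicting Theorem 1(a). ∎

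## D Optimality of the constants

### D.1 Construction of one-population states

Fix $\phi$, a variance $c$, and a centered Gaussian offset of variance $q\ge0$, such that $f$ is nonlinear. Define

$$m=\Big(2\int_0^1f\Big)^{-1}<1,\qquad G=\frac m{\beta^2},\qquad Q(s)=\frac{s^2}2-m\int_0^sf .$$

The ratio $Q(s)/s^2$ has negative derivative on $(0,1]$ and vanishes at 1. Also $Q(-s)\ge Q(s)$ for $s\in[0,1]$. So $Q\ge0$ on $[-1,1]$. The equation $\rho''=Q'(\rho)$, which is (3.5), therefore has an even, positive, exponentially decaying solution with $\rho(0)=1$ and $\rho'^2=2Q(\rho)$.

We must check that $\rho$ is positive definite. We use Fourier rearrangement, an idea taken from Lenzmann and Sok (2021). Let

$$S(u)=\int\Big(\tfrac12u'^2+Q(u)\Big)d\tau .$$

If $u\in H^1$ and $|u|\le1=u(0)$, then

$$S(u)\ge\int|u'|\sqrt{2Q(u)}\,d\tau\ge2\int_0^1\sqrt{2Q}=S(\rho).$$

Moreover, for $0<t<1$,

$$\frac d{dt}S(t\rho)=m\int\rho\,\big[tf(\rho)-f(t\rho)\big]d\tau>0 .$$

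Define $u$ by $\hat u=|\hat\rho|$. Then $|u|\le u(0)$, and $t=1/u(0)\le1$. Passing from $\rho$ to $u$ preserves the integrals of $\rho^2$ and $\rho'^2$. It does not decrease $\int\rho^n$ for any $n\ge3$, since that integral is a convolution power of $\hat\rho$ evaluated at 0. All these higher powers enter $Q$ with nonpositive coefficients. Hence

$$S(\rho)\le S(tu)\le S(t\rho),$$

which forces $t=1$. Thus $\int|\hat\rho|=\int\hat\rho$, that is, $\hat\rho\ge0$.

Finally, the offset equation in (2.2) holds with a Gaussian static input of variance $q-G\,\mathbb E\langle\phi\rangle^2$, provided this number is nonnegative. For odd $\phi$ and $q=0$, it is zero.

### D.2 Limits

Take $\phi=\tanh$ and $q=\nu c$, and let $c\to\infty$ with $\nu$ fixed. The function $\phi'$ is integrable with integral 2. Inserting the bivariate Gaussian density in (A.1) gives, for $|s|<1$,

$$c\beta^2f'(s)\to\frac{2}{\pi\sqrt{(1-s)(1+2\nu+s)}},\qquad f'(s)\to\sqrt{\frac{1+2\nu}{(1-s)(1+2\nu+s)}} .$$

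Since $f'\le F'$ on $[0,1)$, the functions $f$ converge uniformly on $[0,1]$.

**No offsets.** For $\nu=0$ the limit of $f$ is $\arcsin$, so $m\to1/(\pi-2)$. This proves the optimality claim in Theorem 1(b).

**Wide offsets.** For $\nu\ge6$ we have $\limsup G/c\le\frac\pi2\sqrt{1+2\nu}<\nu$. As $|\phi|\le1$, the required input variance is positive for large $c$. Letting $\nu\to\infty$ along a diagonal sequence gives stationary states with $f\to F$ uniformly on $[0,1]$, and so $m\to3/4$. This proves optimality in Theorem 1(a).

Along the same sequence, any locally uniform limit of $\rho$ is nonincreasing on $[0,\infty)$. It solves $\rho''=\rho-\frac34F(\rho)$ with $\rho(0)=1$ and $\rho'(0)=0$. It leaves 1 immediately, since $\rho''(0)=-1/2$, and the energy identity then identifies it as $\rho_*$. By the Arzelà–Ascoli theorem, $\rho\to\rho_*$, and hence $f(\rho)/f(1)\to e^{-|\tau|/2}$. This proves optimality in Theorem 2.

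**High thresholds.** Take $\phi(x)=\operatorname{sgn}(x)(|x|-L)_+$, $c=1$ and $q=0$. Then $\beta=\mathbb P(|Z|>L)$. Price's theorem, applied to the antiderivative of $\phi$, gives

$$\beta^2\int_0^1f=\operatorname{Var}\big[\tfrac12(|Z|-L)_+^2\big]\sim\frac{6\beta}{L^4}\qquad(L\to\infty).$$

So $g_{\rm eff}^2\sim\beta L^4/12\to0$. ∎

## E Proofs of Theorem 3 and Corollary 4

### E.1 The bound at the spectral peak

We use two published inequalities.

- **Rogozin (1987).** If $p$ is a bounded probability density on $\mathbb R$, then $\|p^{*n}\|_\infty$ is at most its value for the uniform density of height $\|p\|_\infty$. That is, $\|p^{*n}\|_\infty\le r_n\|p\|_\infty$.
- **Ball (1986).** For $n\ge2$, $r_n\le\sqrt{2/n}$.

Let $p_a=\hat\rho_a/2\pi$. It is a continuous probability density, with its maximum at $\omega_0$. Set $f_{a,1}=1$. By (3.4) and Rogozin's inequality,

$$C_a^\phi(\omega_0)=2\pi c_a\beta_a^2\sum_nf_{a,n}\,p_a^{*n}(\omega_0)\le\Big(\sum_nf_{a,n}r_n\Big)\beta_a^2C_a^x(\omega_0).\tag{E.1}$$

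Without offsets, the sum in parentheses is at most $\Lambda_0$ by Lemma 1(b). With offsets, write it as

$$1+\frac1\pi\int\Big[f_a\Big(\frac{\sin t}t\Big)-\frac{\sin t}t\Big]dt .$$

The integral converges absolutely, because $|f_a(s)-s|\le f_a(1)s^2$. The expression is at most $\Lambda$, since $f_a\le F$ on $[-1,1]$.

Put $y_a=C_a^\phi(\omega_0)>0$ and $T_{ab}=\beta_a^2G_{ab}|\chi_{ab}(\omega_0)|^2$. Then $\operatorname{spr}T=g_{\rm eff}^2(\omega_0)$. By (5.1), $\beta_a^2C^x_a(\omega_0)=(Ty)_a$. So (E.1) gives $y\le\Lambda Ty$, and hence $\operatorname{spr}T\ge1/\Lambda$. Without offsets, the same holds with $\Lambda_0$.

It remains to bound the constants. We have

$$(r_1,\dots,r_7)=\Big(1,\,1,\,\frac34,\,\frac23,\,\frac{115}{192},\,\frac{11}{20},\,\frac{5887}{11520}\Big).$$

The terms with $n\le7$ contribute less than $1.4677$ to $\Lambda$ and less than $1.1928$ to $\Lambda_0$. Ball's inequality and $\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$ give

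$$b_nr_n\le\frac{\sqrt{2/\pi}}{n(n-1)},\qquad a_nr_n\le\frac{2/\sqrt\pi}{n(n-1)} .$$

The sum of $1/(n(n-1))$ over $n\ge8$ is $1/7$. Over odd $n\ge9$ it is at most $1/15$, by telescoping with $n(n-1)\ge(n-\frac32)(n+\frac12)$. Hence $\Lambda<1.582$ and $\Lambda_0<1.27$. ∎

### E.2 The dimension

The diagonal of $\mathbf C^\zeta(\omega_0)$ is given by $z=y-Ty$. By (3.4) and (E.1), $0\le z\le\epsilon y$ with $\epsilon=1-1/\Lambda_0$.

Let $T^*$ be the adjoint of $T$ for the inner product $(u,v)=\sum_a\alpha_au_av_a$. Since $\operatorname{spr}T<1$, we have $y=\sum_{j\ge0}T^jz$, and we may define $d=\sum_{j\ge0}T^{*j}\mathbf 1>0$.

As $N\to\infty$, Wick's formula retains only non-crossing pairings of $\mathbf W$ with $\mathbf W^\dagger$. Let $u$ be a diagonal matrix that is constant on cell types. A pair contracts $\mathbf Wu\mathbf W^\dagger$ to $Tu$, and $\mathbf W^\dagger u\mathbf W$ to $T^*u$. Thus

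$$\varphi_1=\sum_j(\mathbf 1,T^jz)=(\mathbf 1,y)=(d,z).$$

A term of $\varphi_2$ is a cyclic word with four runs, alternately of $\mathbf W$ and of $\mathbf W^\dagger$. Each non-crossing pairing consists of a nest of arcs around each of the four junctions between runs. Two of the nests enclose $\mathbf C^\zeta$, and the other two enclose the identity. Summing over the four depths gives

$$\varphi_2=\sum_a\alpha_ay_a^2d_a^2 .$$

By the Cauchy–Schwarz inequality,

$$\sqrt{\varphi_2}\ge(d,y)\ge(d,z)/\epsilon=\varphi_1/\epsilon .$$

So $D^\phi(\omega_0)\le\epsilon^2<0.046$. ∎

## F Proofs of Propositions 5 and 6

Write $m=g_{\rm eff}^2$.

**Proposition 5.** Since $\langle\phi^2\rangle=c\beta^2f(1)$, the chaos condition reads $mf(1)>1$. Lemma 1(b) gives $f(1)\le\pi/2$. So $m>2/\pi$.

For tanh and any $c>0$, the function $f$ is strictly convex on $[0,1]$, so $1/f(1)<1/(2\int_0^1f)$. Any $m$ strictly between these two numbers determines $g=\sqrt m/\beta$ and, through (5.3), a noise level $\sigma>0$ in the chaotic region. As $c\to\infty$ we have $f(1)\to\pi/2$ (Appendix D.2). Hence the infimum of $m$ is $2/\pi$.

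For the monotonicity, let $X_s,Y_s$ be standard Gaussians with correlation $s$. Equation (5.3) can be written

$$1=\frac{\sigma^4}{4c^2}+2g^2\int_0^1(1-s)\,\mathbb E\big[\phi'(\sqrt cX_s)\,\phi'(\sqrt cY_s)\big]ds .$$

For $\sigma>0$, the right side is strictly decreasing in $c$ and strictly increasing in $\sigma$. So $c$ is unique and increases strictly with $\sigma$. For tanh, $\langle\phi'\rangle$ decreases strictly with $c$. ∎

**Proposition 6.** Equations (3.4), (3.5) and (B.2) do not require $\phi$ to be monotone. Only odd $n$ occur in $f$. The function $f$ is nonlinear, since otherwise (B.2) would make $\rho$ constant. So $m<1$, and $\rho$ decays exponentially.

We use $\rho^2$ as a trial function. By (3.5) and (B.2),

$$\big[-\partial_\tau^2+1-mf'(\rho)\big]\rho^2=-3\rho^2+m\sum_{n\ \rm odd}f_n\Big(\frac4{n+1}+2-n\Big)\rho^{n+1}.$$

The factor in parentheses equals 3 for $n=1$ and is nonpositive for $n\ge3$. The right side is therefore at most $-3(1-m)\rho^2$. The variational principle gives $E_0\le-3(1-m)$. Since $-E_0=\lambda(\lambda+2)$, the claim follows. ∎
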